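# Asynchronous Predictive Control Under Time-Invariant Model Mismatch: How Often Must the Loop Be Closed?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Guarantees for asynchronous certainty-equivalence model predictive control (CE-MPC) assume bounded inter-execution steps, so that the loop is closed a linear number of times. This paper determines how many feedback times are needed in $T$ steps. We consider input-constrained nonlinear systems with an exponentially unstable, controllable linearization, exact state measurements, and a small Lipschitz mismatch that vanishes at the equilibrium. Over all deterministic stabilizing controllers and triggering rules, the optimal worst-case count has order $T$ for time-varying mismatch, order $T/\log T$ for time-invariant mismatch, and order $\log T$ for time-invariant mismatch in any Hölder class of exponent $s>1$. An integral formula covers regular moduli of smoothness in between. If the only eigenvalue outside the unit circle is a simple $\lambda>1$, the optimal coefficient of $T/\log T$ tends to $\log\lambda$ as the mismatch level tends to zero. The optimal orders are attained by dual-mode CE-MPC schemes whose competitive ratio tends to one as the mismatch decreases and the horizon grows.

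**Index Terms**—Nonlinear model predictive control, event-based control, uncertain systems, fundamental limitations.

## I. Introduction

Asynchronous model predictive control (MPC) saves computation and communication by executing several inputs of a plan before using a new measurement. Multi-step MPC [4], event- and self-triggered control [5], and model-based networked control [6] all space out feedback in this way. For an unstable plant, the saving is limited by model error, whose effect grows exponentially while the loop is open.

Liu, Alan, Shi, and De Schutter [1] analyzed this interaction without fixing a triggering mechanism. Building on [2], they gave a stability condition and a competitive-ratio bound for CE-MPC under every schedule with gaps of at most $M$ steps. Their mismatch is Lipschitz, possibly non-smooth and time-varying, and zero at the equilibrium. Horizon-uniform guarantees for time-triggered feedback appear in [3], and adaptive re-planning is studied in [7].

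A schedule with bounded gaps closes the loop at least $T/M$ times in $T$ steps. Yet identification errors and unmodeled nonlinearities are often fixed functions. Each measurement then also carries information about the plant, and learning is known to reduce communication [8], [9]. To our knowledge, the largest possible reduction has not been determined. Existing limitation results concern other quantities: the number of transmitted bits [10]–[12], the tolerable multiplicative noise [13], or the largest nonparametric uncertainty that can be stabilized at a fixed sampling rate [14], [15]. We therefore ask:

1. *How many feedback times does every stabilizing controller need?*
2. *How does the answer depend on the time variation and the smoothness of the mismatch?*
3. *Is the least amount of feedback compatible with near-optimal cost?*

For noise-free systems with an exponentially unstable linearization, the contributions are as follows.

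1. We prove lower bounds for every positive mismatch level and every deterministic controller. They hold even if the trigger watches the state continuously and each message contains the whole state history.
2. For a controllable linearization and small mismatch, we attain these bounds with self-triggered controllers. The optimal count drops from order $T$ to order $T/\log T$ when the mismatch is time-invariant, and to order $\log T$ when it also has a Hölder-continuous derivative. With mismatch level $\varepsilon$ and horizon $N$, the competitive ratio on a sublevel set of the nominal value function is at most $1+C(\varepsilon+\sigma^N)$, where $\sigma<1$.
3. If the linearization also has a simple dominant eigenvalue $\lambda>1$, we obtain leading constants. In the small-mismatch limit, the coefficient of $T/\log T$ lies between $\log\lambda$ and the topological entropy. These agree when $\lambda$ is the only eigenvalue outside the unit circle. For Hölder exponent $s$, the optimal coefficient of $\log T$ is $1/\log s$ when a message may contain a fixed number of recent states.

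Several ideas have precedents elsewhere. The lower bounds use a resisting oracle [16], and the role of $s$ resembles the maximal order of root-finding methods [17]. The Lipschitz controller separates familiar from unfamiliar states as in [18], and its count parallels the number of phrases in Lempel–Ziv parsing [19]. Dual-mode MPC is due to [20].

Sections II and III describe the setting and the problem. Section IV gives the lower bounds, and Section V the matching controllers. Section VI contains an example, and Section VII concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbb B$ is the closed unit ball, and $\|x\|_Q^2=x^\top Qx$. We write $z=(x,u)$. Logarithms are natural unless a base is shown. The positive constants $c$ and $C$ may change between occurrences. Two functions have the same order if their ratio is eventually bounded above and away from zero.

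### B. System Description & Optimal Control

The plant is
$$x_{t+1}=f(x_t,u_t)+\Delta_t(x_t,u_t),\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U\subseteq\mathbb R^{n_u}, \tag{1}$$
where $f$ is known and $\Delta=(\Delta_t)_{t\ge0}$ is unknown.

**Assumption 1.** The set $\mathcal U$ is closed and has $0$ in its interior. The map $f$ is continuous, Lipschitz in $x$ uniformly in $u$, and continuously differentiable near the origin, with $f(0,0)=0$.

Let $A$ and $B$ be the Jacobians of $f$ at the origin, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Define
$$\varrho=\max_i|\lambda_i|,\qquad h=\sum_i\log\max\{1,|\lambda_i|\},\qquad L=\|[A\ B]\|+3.$$
We say that $A$ has a *dominant positive mode* if $\varrho$ is an algebraically simple eigenvalue and all other eigenvalues have smaller modulus.

**Assumption 2.** The pair $(A,B)$ is controllable.

Assumption 2 is needed only for the upper bounds. For a mismatch level $\varepsilon>0$, we consider three classes.

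- $\mathcal D_{\rm tv}$ consists of all sequences of $\varepsilon$-Lipschitz maps $\Delta_t:\mathbb R^{n+n_u}\to\mathbb R^n$ with $\Delta_t(0)=0$. Up to normalization, this is the class of [1].
- $\mathcal D_{\rm Lip}$ consists of the time-invariant members of $\mathcal D_{\rm tv}$.
- $\mathcal D_{k,\omega}$, for an integer $k\ge1$, consists of the $C^k$ members of $\mathcal D_{\rm Lip}$ with $\|D^k\Delta(z)-D^k\Delta(z')\|\le\omega(\|z-z'\|)$. Here $\omega$ is continuous, increasing and concave, and $\omega(0)=0$.

For $\omega(\rho)=H\rho^\alpha$ with $H>0$ and $0<\alpha\le1$, the last class is the *Hölder class of exponent* $s=k+\alpha$.

The stage cost is $\ell(x,u)=\|x\|_Q^2+\|u\|_R^2$, with $Q,R\succ0$. The closed-loop cost is $\mathcal J=\sum_{t\ge0}\ell(x_t,u_t)$. Its infimum over all input sequences, with $\Delta$ known, is $V_\infty(x_0;f+\Delta)$.

### C. Asynchronous Model Predictive Control

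At a measured state $x$, CE-MPC solves
$$V_N(x)=\min_{v_0,\dots,v_{N-1}\in\mathcal U}\ \sum_{i=0}^{N-1}\ell(\hat x_i,v_i)+\|\hat x_N\|_P^2,\qquad \hat x_0=x,\quad \hat x_{i+1}=f(\hat x_i,v_i), \tag{2}$$
where $P\succeq Q$. It applies a minimizer until the next feedback time. The lower bounds concern a much larger family.

**Definition 1.** An *asynchronous controller* consists of a trigger and a planner. The first feedback time is $t_1=0$. At each $t\ge1$, the trigger decides from $x_0,\dots,x_t$ whether $t$ is a feedback time. At a feedback time $t_j$, the planner maps $x_0,\dots,x_{t_j}$ to an infinite input sequence in $\mathcal U$, which is executed until the next feedback time $t_{j+1}$. Both maps are deterministic and otherwise arbitrary.

The controller is *self-triggered* if the plan and $t_{j+1}$ depend only on the samples $x_{t_1},\dots,x_{t_j}$.

Definition 1 includes event-triggered, multi-step, and learning-based MPC.

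## III. Problem Formulation

Let $m_j=t_{j+1}-t_j$, and define the *feedback count*
$$\mathcal N(T)=\#\{j:t_j\le T\}.$$

**Definition 2.** A controller is *stable on* $\mathcal D$ if for each $\delta>0$ there is $\delta'>0$ such that $\|x_0\|\le\delta'$ implies $\sup_t\|z_t\|\le\delta$ for every $\Delta\in\mathcal D$.

The objective is to find the slowest worst-case growth of $\mathcal N$ among stable controllers, and to attain it with $\mathcal J$ close to $V_\infty(x_0;f+\Delta)$.

Smoothness enters through
$$\chi(\rho)=\rho^{k-1}\frac{\omega(\rho)}{\omega(1)},\qquad \Omega(t)=-\log\chi(e^{-t}),\quad t\ge0.$$
Up to a constant, $\chi(\rho)$ bounds the relative Taylor error at scale $\rho$. The function $\Omega$ increases from $0$ to infinity. It is $k$-Lipschitz because $\omega$ is concave. For a Hölder class, $\Omega(t)=(s-1)t$. We also define
$$\Phi(T)=\int_0^T\frac{dt}{\log(t+2)+\Omega(t)},\qquad \Psi(T)=\int_0^T\frac{dt}{1+\Omega(t)}. \tag{3}$$

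## IV. Analysis of the Necessary Feedback

**Theorem 1 (Necessary Feedback).** *Let Assumption 1 hold, with $\varrho>1$ and $\varepsilon>0$. Let $\mathcal D$ be one of the three classes. There is $c>0$ with the following property. For every asynchronous controller that is stable on $\mathcal D$ and every sufficiently small $x_0\neq0$, some $\Delta\in\mathcal D$ yields*

(i) $\liminf_{T\to\infty}\mathcal N(T)/T\ge c$ *if* $\mathcal D=\mathcal D_{\rm tv}$;

(ii) $\liminf_{T\to\infty}\mathcal N(T)\log T/T\ge c$ *if* $\mathcal D=\mathcal D_{\rm Lip}$;

(iii) $\liminf_{T\to\infty}\mathcal N(T)/\Phi(T)\ge c$ *if* $\mathcal D=\mathcal D_{k,\omega}$.

**Theorem 2 (Leading Constants).** *In the setting of Theorem 1, suppose that $A$ has a dominant positive mode.*

(i) *Theorem 1(ii) holds for every $c\in(0,\log\varrho)$.*

(ii) *For a Hölder class of exponent $s$, the mismatch in Theorem 1(iii) can be chosen so that $\liminf_{T\to\infty}\mathcal N(T)/\log T\ge1/\log s$.*

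The proofs are in Appendix A. For the time-invariant classes, a single plant forces the bound at all large times. Its mismatch is continuously differentiable and independent of $u$.

The plant is constructed along the closed-loop trajectory. At each feedback time, a bump is added at the current state. The bump vanishes at all earlier states, so it is consistent with everything observed. Instability amplifies its effect, which lets the next feedback state again be kept away from all earlier states.

There are two difficulties. A plan may revisit the bump and cancel its effect. Moreover, infinitely many nested bumps must share one Lipschitz constant. Theorem 2(i) rests on allowing steeper bumps where earlier states are crowded, since crowding and deep nesting cannot both be large.

## V. Stability & Performance Analysis With Sparse Feedback

We construct two local controllers and then combine them with CE-MPC. Both apply zero input forever if started at the origin. The proofs are in Appendix B.

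### A. Local Controllers

**Replay controller.** Fix $\nu>0$ and a gain $K$ for which $A+BK$ is nilpotent. Time is divided into epochs $m=m_0,m_0+1,\dots$, with parameters
$$S_m=\lceil e^{(h+3\nu/4)m}\rceil,\qquad \delta_{m_0}=\|x_0\|,\qquad \delta_{m+1}=e^{-m}\delta_m,\qquad \rho_m=\tfrac12L^{-m}\delta_m.$$
Epoch $m$ starts with an empty table and runs $S_m$ blocks of $m$ steps. The state $x$ is measured at the start of each block.

- If a stored state is within $\rho_m$ of $x$, its stored inputs are replayed without further feedback.
- Otherwise, $u_t=Kx_t$ is applied with feedback at every step. The state $x$ and the resulting $m$ inputs are stored.

The epoch ends with one additional block under $u_t=Kx_t$.

**Proposition 1 (Replay).** *Let Assumptions 1 and 2 hold, and fix $\nu>0$. There are $m_0,\varepsilon_0,r_0,C>0$ and a square-summable sequence $(\beta_t)$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\Delta\in\mathcal D_{\rm Lip}$, and $\|x_0\|\le r_0$. The inputs are admissible, $\|z_t\|\le\beta_t\|x_0\|$, and*
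$$\mathcal N(T)\le C+(h+\nu)\frac{T}{\log T},\qquad T\ge2. \tag{4}$$

The entropy appears because blocks of length $m$ have only about $e^{hm}$ distinguishable endpoints. A table that is affordable at time $T$ therefore supports blocks of length about $\log T/h$.

**Probing controller.** For $\mathcal D_{k,\omega}$, the controller works in rounds at decreasing scales. In each round it:

1. applies a fixed probing sequence of length $p$, scaled to the round;
2. fits a polynomial of degree at most $k$ to the observed mismatch;
3. steers toward the origin in $n$ steps using the fitted model;
4. applies zero input for a prescribed time.

The parameters are specified in Appendix B.

**Proposition 2 (Probing).** *Let Assumptions 1 and 2 hold, and fix $k$, $\omega$, and $\nu>0$. There are $p,\varepsilon_0,r_0,C>0$ such that the following holds for $\varepsilon\le\varepsilon_0$, $\Delta\in\mathcal D_{k,\omega}$, and $\|x_0\|\le r_0$. The inputs are admissible, $\|z_t\|\le Ce^{-t}\|x_0\|$, and a self-triggered implementation satisfies*
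$$\mathcal N(T)\le C+C\Psi(T). \tag{5}$$
*For a Hölder class, an implementation whose messages contain the last $p+1$ states satisfies*
$$\mathcal N(T)\le C+(1+\nu)\frac{\log T}{\log s},\qquad T\ge2. \tag{6}$$

### B. Competitive-Ratio Performance Bound

The *dual-mode scheme* applies CE-MPC with feedback at $t=0,\dots,N-1$, and starts a local controller at $t=N$.

**Theorem 3 (Stability and Performance).** *Let Assumptions 1 and 2 hold. Fix $\bar V,\nu>0$, and let $\mathcal D$ be $\mathcal D_{\rm Lip}$ or $\mathcal D_{k,\omega}$. There are $\varepsilon_0,N_0,C>0$ and $\sigma\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$, $N\ge N_0$, $\Delta\in\mathcal D$, and $V_\infty(x_0;f)\le\bar V$, the corresponding dual-mode scheme has the following properties.*

(i) *It satisfies $\|z_t\|\le\beta_t\|x_0\|$, where $\beta_t\to0$ does not depend on $x_0$ or $\Delta$.*

(ii) *Its cost satisfies*
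$$\mathcal J\le\big[1+C(\varepsilon+\sigma^N)\big]V_\infty(x_0;f+\Delta). \tag{7}$$

(iii) *Its feedback count satisfies the applicable bound (4), (5), or (6), with $N$ added to the right-hand side.*

**Corollary 1 (Optimal Feedback Counts).** *Let Assumptions 1 and 2 hold, let $\varrho>1$, and let $\varepsilon>0$ be sufficiently small. The optimal worst-case orders among stable asynchronous controllers are as follows. Each is attained by a self-triggered controller satisfying (7) for large $N$.*

| Mismatch class | Order of $\mathcal N(T)$ |
|---|---|
| $\mathcal D_{\rm tv}$ | $T$ |
| $\mathcal D_{\rm Lip}$ | $T/\log T$ |
| $\mathcal D_{1,\omega}$ with $\omega(\rho)=e^{-(\log(1/\rho))^\alpha}$ near $0$, $0<\alpha<1$ | $T^{1-\alpha}$ |
| Hölder class of exponent $s>1$ | $\log T$ |

*More generally, the optimal order for $\mathcal D_{k,\omega}$ is $\Phi(T)$ whenever $\Omega(t)/\log t$ is eventually bounded above or eventually bounded away from zero.*

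### C. Analysis Pipeline

The lower bounds combine an expansion estimate (Lemma 1) with a choice of bump height that works for all possible next feedback times at once (Lemma 2). The upper bounds use an entropy estimate (Lemma 3) and polynomial fitting for the local controllers. Lemma 4 bounds the cost of the CE-MPC phase. The local phase determines the asymptotic feedback count but contributes only a fraction $O(\sigma^N)$ of the cost.

**Remark 1.** With a dominant positive mode, Theorem 2(i) and (4) place the small-mismatch coefficient of $T/\log T$ in $[\log\varrho,h]$. We do not determine this coefficient when several eigenvalues lie outside the unit circle. As in [1], the results assume exact measurements and no persistent additive disturbance.

## VI. Example

Consider the discretized inverted pendulum
$$f(x,u)=\begin{bmatrix}x^{(1)}+0.1x^{(2)}\\ x^{(2)}+0.1(\sin x^{(1)}+u)\end{bmatrix},\qquad |u|\le1.$$
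Its linearization is controllable and has eigenvalues $1.1$ and $0.9$, so $h=\log\varrho=\log1.1\approx0.0953$.

A time-varying Lipschitz error forces a positive feedback rate. For a fixed Lipschitz error, the optimal coefficient of $T/\log T$ tends to $\log1.1$ as $\varepsilon\to0$. If a small fixed error also has a Lipschitz derivative with a known constant, then $(1+\nu)\log_2T+O(1)$ messages, each containing a fixed number of states, suffice for any $\nu>0$. No stable controller achieves a coefficient below one. These values follow from Theorems 1–3, and no simulation is involved.

## VII. Conclusions and Future Work

For unstable, locally controllable systems with small mismatch, a positive feedback rate is forced by time variation of the mismatch. If the mismatch is time-invariant, the rate can vanish while the cost stays near-optimal. Smoothness then determines the count, with an exponential gap between the Lipschitz and Hölder classes.

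Open problems include the leading constant for several unstable modes, the power of randomized controllers, and the effect of a noise floor.

## Appendix A: Details of Section IV

Both appendices use the following localization. For $\eta\in(0,1/2]$, the remainder $f(x,u)-Ax-Bu$ is $\eta$-Lipschitz on a ball about the origin that lies in $\mathbb R^n\times\mathcal U$ and has radius at most one. Composing the remainder with the projection onto this ball gives a model $f_\eta$ whose remainder is globally $\eta$-Lipschitz. Trajectories that stay in the ball are the same for $f$ and $f_\eta$.

### A. Auxiliary Lemmas

Choose $1<r<r_1<r_2<\varrho$ so that $r$ exceeds every eigenvalue modulus smaller than $\varrho$. Split $\mathbb R^n=E_1\oplus E_2$ into invariant subspaces, where $E_1$ belongs to the eigenvalues of modulus $\varrho$. There are norms with $|A\zeta|_1\ge r_2|\zeta|_1$ on $E_1$ and $|A\zeta|_2\le r|\zeta|_2$ on $E_2$. Fix $v\in E_1$, and scale the first norm so that $\|v\|=|v|_1=1$.

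Define the Lipschitz function $q(\zeta'+\zeta'')=|\zeta'|_1-|\zeta''|_2$, where $\zeta'\in E_1$ and $\zeta''\in E_2$. The margins $r_2-r_1$ and $r_1-r$ absorb small perturbations. Hence, for sufficiently small $\eta\le\min\{\varepsilon,1/2\}$,
$$q(A\zeta+e+\theta v)\ge r_1q(\zeta)-\theta\qquad\text{if } q(\zeta)\ge0,\ \|e\|\le2\eta\|\zeta\|,\ \theta\ge0. \tag{8}$$
Choose an integer $i_0\ge1$ with $(r_1-r)r^{i_0-1}\ge1$.

If $A$ has a dominant positive mode, use instead $q(\kappa v+\zeta'')=\kappa-|\zeta''|_2$. Then (8) holds without the term $-\theta$, and we set $i_0=1$.

Take $x_0\ne0$ so small that the closed-loop trajectories for all $\Delta\in\mathcal D$ stay in the localization ball. We may then replace $f$ by $f_\eta$. Fix a smooth $\phi:\mathbb R^n\to[0,1]$ that is supported in $\mathbb B$ and has $\phi(0)=1$.

Suppose that a time-invariant mismatch $\Delta$ has generated the history up to a feedback time $t_j$. Put
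$$x_{-1}=0,\qquad y_j=x_{t_j},\qquad d_j=\min_{-1\le\tau<t_j}\|y_j-x_\tau\|,$$
and assume $d_j>0$. Note that $d_j\le1$. For $0<\rho\le d_j/4$ and $b>0$, define
$$\Delta_a(x,u)=\Delta(x,u)+a\,\phi\Big(\frac{x-y_j}{\rho}\Big)v,\qquad a\in[0,b]. \tag{9}$$
Every $\Delta_a$ vanishes at the origin and generates the same history up to $t_j$, and hence the same plan. Let $X_i(a)$ be the state after $i$ steps of that plan, with the trigger ignored. In the next two lemmas, all $\Delta_a$ are assumed to be $\eta$-Lipschitz.

**Lemma 1 (Expansion).** *For $a'<a$ in $[0,b]$, let $\zeta_i=(X_i(a)-X_i(a'))/(a-a')$. Then $\|\zeta_i\|\le L^i$. Suppose also that $m\ge1$ and*
$$\|X_l(a'')-y_j\|>\rho\qquad\text{for all } a''\in[0,b],\ 1\le l<\min\{m,i_0\}. \tag{10}$$
*Then $\|\zeta_m-\zeta_i\|\ge c_1r^m$ for $0\le i<m$, where $c_1\in(0,1]$ depends only on $q$ and $r$.*

*Proof.* We have $\zeta_0=0$, $\zeta_1=v$, and
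$$\zeta_{i+1}=A\zeta_i+e_i+\theta_iv,\qquad \|e_i\|\le2\eta\|\zeta_i\|,\qquad \theta_i=\phi\Big(\frac{X_i(a')-y_j}{\rho}\Big).$$
This gives the upper bound.

We show inductively that $q(\zeta_{i+1})\ge rq(\zeta_i)$ for $1\le i<m$, starting from $q(\zeta_1)=1$. With a dominant positive mode, this follows directly from the improved form of (8). Otherwise, $\theta_i=0$ for $i<i_0$ by (10), while $(r_1-r)q(\zeta_i)\ge1\ge\theta_i$ for $i\ge i_0$. In both cases (8) gives the claim.

Thus $q(\zeta_m)-q(\zeta_i)\ge(1-1/r)r^{m-1}$ for $0\le i<m$. Lipschitz continuity of $q$ completes the proof. ∎

**Lemma 2 (Separation).** *Suppose that (10) holds for all $m$. There is $a\in[0,b]$ with the following property. Continue the history by $x_{t_j+i}=X_i(a)$. For any $m\ge1$, set $t=t_j+m$ and*
$$d=\min_{-1\le\tau<t}\|x_t-x_\tau\|,\qquad \Sigma=\sum_{\tau=-1}^{t-1}\Big(1+\log_2\frac{\|x_t-x_\tau\|}{d}\Big)^{-2}.$$
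*Then, with $c$ depending only on $c_1$ and $L$,*
$$d\ge\frac{c\,b\,r^m}{m^2(t+1)},\qquad d\,\Sigma\ge\frac{c\,b\,r^m}{m^4\log^2(t+1)}. \tag{11}$$

*Proof.* Regard $g_{m,\tau}=x_{t_j+m}-x_\tau$ as a function of $a$. By Lemma 1,
$$c_1r^m|a-a'|\le\|g_{m,\tau}(a)-g_{m,\tau}(a')\|\le2L^m|a-a'|. \tag{12}$$
Let $w_m=c_1r^mb/(4m^2)$. Let $H_m$ be the set of indices $\tau\in\{-1,\dots,t-1\}$ for which $\|g_{m,\tau}(a)\|\le w_m$ for some $a\in[0,b]$. Put $G_m=\max\{1,|H_m|\}\le t+1$.

For $\tau\in H_m$, the set where $\|g_{m,\tau}\|\le w_m/G_m$ has diameter at most $b/(2m^2G_m)$. For other $\tau$, it is empty. The union of these sets over all $m$ and $\tau$ has measure at most $b\pi^2/12<b$. Choose $a$ outside the union. Then $d\ge w_m/G_m$ for every $m$, which proves the first inequality.

For $\tau\in H_m$, (12) gives $\|g_{m,\tau}(a)\|\le w_m+2L^mb$. Therefore $\|g_{m,\tau}(a)\|/d\le CG_mm^2L^m$, and each such $\tau$ contributes at least $c/(m\log(t+1))^2$ to $\Sigma$. If $H_m$ is empty, a nearest point contributes $1$. In either case,
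$$\Sigma\ge \frac{cG_m}{m^2\log^2(t+1)}.$$
Multiplying by $d\ge w_m/G_m$ proves the second inequality. ∎

### B. Proof of Theorem 1

We treat (ii) and (iii) together. For (ii), set $k=1$, $\chi=1$, and $\Omega=0$, and disregard the condition on the modulus. Then $\Phi(T)$ has order $T/\log T$.

*Step 1: Admissible bumps.* At stage $j$ we add $i_0$ bumps of the form (9). Each has height at most $\xi_j\rho\chi(\rho)$, where $\xi_j=c_2/j^2$. The derivatives of such a bump $\psi$ up to order $k$ are bounded by $C\xi_j$. In case (iii), concavity and monotonicity of $\omega$ also give
$$\|D^k\psi(x)-D^k\psi(x')\|\le C\xi_j\,\omega(\rho)\min\Big\{1,\frac{\|x-x'\|}{\rho}\Big\}\le C\xi_j\,\omega(\|x-x'\|).$$
For sufficiently small $c_2\le L^{-i_0}$, all resulting finite and infinite sums are therefore $\eta$-Lipschitz and belong to $\mathcal D$. We start with $\Delta=0$, $t_1=0$, and $d_1=\|x_0\|$.

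*Step 2: Removing early returns.* At stage $j$, define
$$\rho^{(1)}=d_j/4,\qquad b^{(i)}=\xi_j\rho^{(i)}\chi(\rho^{(i)}),\qquad \rho^{(i+1)}=c_1b^{(i)}/6.$$
We maintain the following property: before the $i$th bump is added, the planned states with indices $1\le l<i$ are at distance at least $3\rho^{(i)}$ from $y_j$. For $i=1$ this is vacuous.

A bump of radius $\rho^{(i)}$ and height at most $b^{(i)}$ moves these states by at most $L^{i_0}b^{(i)}\le\rho^{(i)}$. They stay at distance at least $2\rho^{(i)}\ge3\rho^{(i+1)}$ from $y_j$. In particular, (10) holds with $m=i$.

If $i<i_0$, Lemma 1 gives $\|X_i(b^{(i)})-X_i(0)\|\ge c_1b^{(i)}$. One of the heights $0$ and $b^{(i)}$ thus places $X_i$ at distance at least $3\rho^{(i+1)}$ from $y_j$, and we choose it. For $i=i_0$, condition (10) holds for all $m$, and we choose the height given by Lemma 2.

*Step 3: Continuing the construction.* By (11), the planned trajectory is unbounded. The current finite sum of bumps belongs to $\mathcal D$, so its closed-loop trajectory is bounded. Hence there is a next feedback time $t_{j+1}$, and (11) gives $d_{j+1}>0$.

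All later bumps vanish at every state visited before $t_{j+1}$. The infinite sum therefore generates exactly the trajectory and feedback times constructed here.

*Step 4: Counting.* Put $\Lambda_j=\log(1/d_j)\ge0$. The increments of $\log(1/\rho^{(i)})$ are
$$\Omega\big(\log(1/\rho^{(i)})\big)+\log\frac{6}{c_1\xi_j}.$$
Since $\Omega$ is $k$-Lipschitz, each increment is at most $1+k$ times the previous one. Consequently,
$$\log(1/b^{(i_0)})\le\Lambda_j+C_0\Omega(\Lambda_j)+C\log(j+1),\qquad C_0=\sum_{i=0}^{i_0-1}(1+k)^i.$$
Combine this with (11), $j\le t_j+1$, and $t_{j+1}+1\le m_j(t_j+2)$. We obtain
$$\Lambda_{j+1}\le\Lambda_j+C_0\Omega(\Lambda_j)+C\log(t_j+2)+3\log m_j-m_j\log r.$$
Let $\mu=\frac12\log r$ and $Z_j=\Lambda_j+\mu t_j$. Because $3\log m\le\mu m+C$,
$$Z_{j+1}\le Z_j+C_0\Omega(Z_j)+C\log(Z_j+2). \tag{13}$$
The integrand of $\Phi$ is decreasing, so $\Phi(Z_{j+1})\le\Phi(Z_j)+C$. If $J=\mathcal N(T)$, then $Z_{J+1}\ge\mu T$. Concavity of $\Phi$ now gives
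$$\min\{1,\mu\}\,\Phi(T)\le\Phi(\mu T)\le\Phi(Z_1)+CJ.$$
The constant $C$ does not depend on the controller or on $x_0$. Also, $\Phi(T)\to\infty$ because $\Omega(t)\le kt$. This proves (ii) and (iii).

*Step 5: Time-varying mismatch.* Let the $j$th bump act only at time $t_j$, with $\rho=\|y_j\|/4$ and $b=c_2\rho$. For small $c_2$, this is admissible. The proof of Lemma 1 applies with $\theta_i=0$ for all $i\ge1$.

Apply the selection in Lemma 2 to $\tau=-1$ alone. It gives a finite $t_{j+1}$ and
$$\|y_{j+1}\|\ge c\|y_j\|r^{m_j}m_j^{-2}\ge c\|y_j\|e^{\mu m_j}.$$
Since $\|y_j\|\le1$, it follows that $\mu t_{J+1}\le\log(1/\|x_0\|)+CJ$. This proves (i). ∎

### C. Proof of Theorem 2

Here $i_0=1$ and $C_0=1$. For a Hölder class, (13) becomes $Z_{j+1}\le sZ_j+C\log(Z_j+2)$. Thus $\mu t_j\le Z_j=O(\theta^j)$ for every $\theta>s$, which proves (ii).

For (i), fix $\nu>0$. Repeat the construction with one bump per stage, supported in $B_j=y_j+(d_j/4)\mathbb B$. Its maximal height is now $b_j=\xi_jd_j/4$, where
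$$\xi_j=\frac{c_2}{(t_j+1)^{1+2\nu}}\sum_{\tau=-1}^{t_j-1}(1+\log_2R_{j,\tau})^{-2},\qquad R_{j,\tau}=\frac{\|y_j-x_\tau\|}{d_j}\ge1. \tag{14}$$

*Admissibility.* Fix $x$ and $\tau$. Suppose that $j<j'$, $\tau<t_j$, and $x\in B_j\cap B_{j'}$. Then
$$d_{j'}\le\|y_j-y_{j'}\|\le(d_j+d_{j'})/4.$$
Hence $d_{j'}\le d_j/3$ and $\|y_j-y_{j'}\|\le d_j/3$. It follows that $\|y_{j'}-x_\tau\|\ge\frac23\|y_j-x_\tau\|$, and so $R_{j',\tau}\ge2R_{j,\tau}$. Therefore
$$\sum_{j:\ x\in B_j,\ t_j>\tau}(1+\log_2R_{j,\tau})^{-2}\le\sum_{l\ge1}l^{-2}<2.$$
Using $t_j+1\ge\max\{j,\tau+2\}$ and summing over $\tau$, we obtain
$$\sum_{j\ge J:\ x\in B_j}\xi_j\le2c_2J^{-\nu}\sum_{l\ge1}l^{-1-\nu}\qquad\text{for all }x\text{ and }J.$$
This estimate also holds at every finite stage, for every permitted height of the current bump. For small $c_2$, all partial sums are thus $\eta$-Lipschitz. The series and its derivative converge uniformly, so the limit is a $C^1$ member of $\mathcal D_{\rm Lip}$. Step 3 above applies unchanged.

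*Counting.* The sum in (14) at stage $j+1$ is the quantity $\Sigma$ of Lemma 2. For any $0<\mu<\log r$, the second inequality in (11) yields
$$b_{j+1}\ge c\,b_j\,e^{\mu m_j}(t_{j+1}+1)^{-1-3\nu}.$$
The sequence $(b_j)$ is bounded. Taking logarithms and summing gives
$$\mu t_{J+1}\le O(J)+(1+3\nu)J\log(t_{J+1}+1).$$
Take $J=\mathcal N(T)$. Since $t_{J+1}>T$ and $t/\log t$ is eventually increasing,
$$\liminf_{T\to\infty}\frac{\mathcal N(T)\log T}{T}\ge\frac{\mu}{1+3\nu}.$$
The parameters $r$, $\mu$, and $\nu$ can be chosen to make the right-hand side arbitrarily close to $\log\varrho$. ∎

## Appendix B: Details of Section V

### A. Auxiliary Lemmas

The first lemma adapts the covering argument for the entropy of a linear map [21].

**Lemma 3 (Covering).** *For each $\nu'>0$ there are $\varepsilon_0\in(0,1/2]$ and $C$ with the following property. Let $G:\mathbb R^n\to\mathbb R^n$ be such that $G-A$ is $2\varepsilon_0$-Lipschitz. Consider all sequences that start in a given ball of radius $\rho$ and satisfy $\|x_{i+1}-G(x_i)\|\le L\rho$. Their values at step $l$ can be covered by $Ce^{(h+\nu')l}$ balls of radius $\rho/2$.*

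*Proof.* The set $A^l\mathbb B+2\mathbb B$ can be covered by $C\prod_i\max\{1,\sigma_i(A^l)\}$ unit balls, where $\sigma_i$ denotes the singular values. This product is the largest norm of an exterior power of $A^l$. By Gelfand's formula, it equals $e^{hl+o(l)}$. Fix $l_0$ for which the covering number is at most $e^{(h+\nu')l_0}$.

Choose $\varepsilon_0$ with $2\varepsilon_0l_0L^{l_0}\le1$, so that $G^{l_0}-A^{l_0}$ is $1$-Lipschitz. Put $\rho'=l_0L^{l_0}\rho$. Over $l_0$ steps, each sequence deviates from an exact orbit of $G$ by at most $\rho'$. Hence a sequence in $y+\rho'\mathbb B$ lies, $l_0$ steps later, in
$$G^{l_0}(y)+\rho'(A^{l_0}\mathbb B+2\mathbb B).$$
Iterate this covering. The fewer than $l_0$ remaining steps, and the passage to radius $\rho/2$, cost a constant factor. ∎

The next lemma is a relaxed dynamic programming estimate in the spirit of [22] and [3]. We prove the form needed here.

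**Lemma 4 (Time-Triggered CE-MPC).** *Let Assumptions 1 and 2 hold, and fix $\bar V>0$. There are $\varepsilon_0,N_0,C>0$ and $\sigma\in(0,1)$ such that the following holds for $\varepsilon\le\varepsilon_0$, $N\ge N_0$, $\Delta\in\mathcal D_{\rm tv}$, and $V_\infty(x_0;f)\le\bar V$. CE-MPC with feedback at every step satisfies (7) and $\|z_t\|^2\le C\sigma^t\|x_0\|^2$.*

*Proof.* Write $W=V_\infty(\cdot;f)$. Nominal minimizers exist by continuity and coercivity, together with a diagonal argument and Fatou's lemma for the infinite horizon.

Consider any sequence $(x_t,u_t)$ with $u_t\in\mathcal U$ and cost $J\le2\bar V$. Put $w_t=x_{t+1}-f(x_t,u_t)$ and $E=\|x'-x_0\|+(\sum_t\|w_t\|^2)^{1/2}$. We claim that, for sufficiently small $E$,
$$\sqrt{W(x')}\le\sqrt J+CE. \tag{15}$$
Since $A+BK$ is nilpotent, there are a norm $|\cdot|_*$ and $\delta>0$ such that $u+Ke\in\mathcal U$ and
$$|f(x+e,u+Ke)-f(x,u)|_*\le\tfrac12|e|_*$$
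whenever $\|z\|\le\delta$ and $\|e\|\le\delta$.

Run the nominal system from $x'$, and let $e_t$ be its deviation from $x_t$. Apply $u_t+Ke_t$ when $\|z_t\|\le\delta$, and $u_t$ otherwise. The second case occurs at most $C\bar V/\delta^2$ times, each with bounded amplification. By induction,
$$\|e_t\|\le C\Big(2^{-t}\|e_0\|+\sum_{i<t}2^{i-t}\|w_i\|\Big)\le\delta$$
for small $E$. The inequalities of Young and Minkowski give (15).

Applying (15) to the zero sequence gives $W(x)\le C\|x\|^2$ near the origin. Truncating an optimal trajectory gives $V_i\le c_PW$ for all $i$, with a fixed $c_P\ge1$. Hence there is $C_1>1$ such that $V_i(x)\le C_1\|x\|_Q^2$ whenever $V_i(x)\le c_P\bar V$. The same holds for $W$.

Let $W(x)\le\bar V$. Along finite- and infinite-horizon optimal trajectories from $x$, the cost-to-go thus contracts by $\sigma=1-1/C_1$ at each step. For large $N$, this yields
$$V_N(x)\le(1+C\sigma^N)W(x),\qquad W(\hat x_N)\le C\sigma^NW(x).$$
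The first optimal input $u$ in (2) consequently satisfies
$$\ell(x,u)+W(f(x,u))\le V_N(x)+W(\hat x_N)\le(1+C\sigma^N)W(x).$$
The true successor $x^+$ is within $C\varepsilon\sqrt{W(x)}$ of $f(x,u)$. Applying (15) and $W(x)\le C_1\ell(x,u)$, we obtain
$$W(x^+)+\big[1-C(\varepsilon+\sigma^N)\big]\ell(x,u)\le W(x).$$
For small $\varepsilon$ and large $N$, the bracket is at least $1/2$. The sublevel set is then invariant, and geometric decay follows after increasing $\sigma<1$. Summation gives $\mathcal J\le[1+C(\varepsilon+\sigma^N)]W(x_0)$.

Finally, any trajectory of (1) with cost $J\le\bar V$ has $\sum_t\|w_t\|^2\le C\varepsilon^2J$. By (15), $W(x_0)\le(1+C\varepsilon)J$. This inequality is trivial if $J>\bar V$. Taking the infimum over trajectories proves (7). ∎

### B. Supporting Propositions

In both proofs we work with $F=f_{\varepsilon_0}+\Delta$. The map $F-[A\ B]$ is $2\varepsilon_0$-Lipschitz, and $F$ is $L$-Lipschitz. For small $r_0$, the bounds below keep $z_t$ in the localization ball. They therefore hold for (1), with admissible inputs.

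*Proof of Proposition 1.* Put $\nu'=\nu/4$ and $\gamma=\max\{2\log L,\ n(\log L)^2/\nu'\}$. In a suitable norm, $A+BK$ has norm at most $e^{-\gamma}/2$. For small $\varepsilon_0$, Lemma 3 applies, and trajectories under $u=Kx$ satisfy $\|z_i\|\le C_1e^{-\gamma i}\|x_0\|$ with $C_1\ge1$. Let
$$l_m=\Big\lceil\frac{m\log L+\log(2C_1)}{\gamma}\Big\rceil,$$
and choose $m_0$ so that $l_m\le m$ for all $m\ge m_0$.

*Stability.* A closed-loop block starting in $\delta_m\mathbb B$ has $\|z_i\|\le C_1\delta_m$ throughout and $\|z_i\|\le\rho_m$ for $i\ge l_m$. It ends within $\rho_m\le\min\{\delta_m/2,\delta_{m+1}\}$ of the origin. A replay differs from its recording by at most $L^i\rho_m\le\delta_m/2$, so it ends in $\delta_m\mathbb B$.

By induction, every block of epoch $m$ starts in $\delta_m\mathbb B$, and $\|z_t\|\le(C_1+1)\delta_m$ throughout that epoch. Since $\sum_m m(S_m+1)\delta_m^2\le C\|x_0\|^2$, this gives a square-summable sequence $(\beta_t)$.

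*Size of the table.* In every block, $\|x_{l_m}\|\le2L^{l_m}\rho_m$. This ball can be covered by $CL^{nl_m}\le Ce^{\nu'm}$ balls of radius $\rho_m$. From step $l_m$ onward, the inputs have norm at most $\rho_m$, so
$$\|x_{i+1}-F(x_i,0)\|\le L\rho_m.$$
Apply Lemma 3 with $G=F(\cdot,0)$, which is the same map in every block. All block endpoints of the epoch are then covered by $Ce^{(h+2\nu')m}$ balls of radius $\rho_m/2$.

Stored states are more than $\rho_m$ apart, and all but the first are block endpoints. The table therefore has at most $Ce^{(h+2\nu')m}$ entries.

*Counting.* If $T$ lies in epoch $m>m_0$, then $S_{m-1}\le T\le CmS_m$. Thus $\log T=(h+3\nu')m+O(\log m)$.

The closed-loop blocks up to this epoch use at most $Cme^{(h+2\nu')m}=o(T/\log T)$ feedback times. Each replay uses one. The epochs with index below $m-\sqrt m$ contain at most $CTe^{-c\sqrt m}=o(T/\log T)$ blocks. At most $1+T/(m-\sqrt m)$ other blocks have started by time $T$. Hence
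$$\mathcal N(T)\le(h+3\nu'+o(1))\frac{T}{\log T},$$
uniformly in $\Delta$ and $x_0$. This proves (4). ∎

*Proof of Proposition 2.* Choose a finite subset of $\mathbb R^{n+n_u}$ on which no nonzero polynomial of degree at most $k$ vanishes identically. By controllability, some trajectory $\bar z_0,\dots,\bar z_{p-1}$ of the linearization, starting from $\bar x_0=0$, visits every point of this set.

By equivalence of norms and continuity, there is $\theta_0>0$ with the following property. If $\|z_i'-\bar z_i\|\le\theta_0$ for all $i$, the coefficients of any polynomial $\pi$ of degree at most $k$ are bounded by $C\max_i\|\pi(z_i')\|$.

Fix $\vartheta\in(0,1/4]$ and a small $c_0>0$. A round at scale $\delta=e^{-\Lambda}$ starts from a state with $\|x\|\le c_0\delta$. The first scale is $\delta_1=\|x_0\|/c_0$. By decreasing $r_0$, we may assume that $\Lambda$ and $\Omega(\Lambda)$ exceed any fixed constant.

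*Probing and fitting.* Apply the inputs $\delta\bar u_0,\dots,\delta\bar u_{p-1}$. For small $c_0$ and $\varepsilon_0$,
$$\|z_i/\delta-\bar z_i\|\le C(c_0+\varepsilon_0)\le\theta_0.$$
The $p+1$ states of this segment determine the values $\Delta(z_i)$. Choose a polynomial $\pi$ of degree at most $k$ that minimizes $\max_i\|\pi(z_i)-\Delta(z_i)\|$.

The Taylor polynomial $\pi_0$ of $\Delta$ at the origin has error at most $C\|z\|^k\omega(\|z\|)$. Hence $\pi-\pi_0$ has norm at most $C\delta\chi(\delta)$ at the points $z_i$. Apply the coefficient bound to $z\mapsto(\pi-\pi_0)(\delta z)$. For each fixed $C'$, this gives
$$\|\pi(z)-\Delta(z)\|\le C\delta\chi(\delta)=C\delta e^{-\Omega(\Lambda)}\qquad\text{for }\|z\|\le C'\delta. \tag{16}$$

*Steering.* The state $x$ now has norm at most $C\delta$. The true $n$-step map is $A^nx+\mathcal C\mathbf u+g(x,\mathbf u)$. Here $\mathcal C$ is the controllability matrix, and $g$ is $C\varepsilon_0$-Lipschitz with $g(0,0)=0$. With a right inverse $\mathcal C^+$, the map
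$$\mathbf u\mapsto-\mathcal C^+\big(A^nx+g(x,\mathbf u)\big)$$
is a contraction for small $\varepsilon_0$. Its fixed point steers the true state to zero and has norm at most $C_2\delta$.

The controller minimizes the norm of the $n$-step state predicted by $f_{\varepsilon_0}+\pi$ over $\|\mathbf u\|\le C_2\delta$. Choose $C'$ so that the true trajectories for all such inputs stay in $(C'-1)\delta\mathbb B$. By (16) and induction over the $n$ steps, the predicted trajectories differ from the true ones by at most $C\delta e^{-\Omega(\Lambda)}\le\delta$. Comparison with the fixed point shows that the true final state has norm at most $C\delta e^{-\Omega(\Lambda)}$.

*Waiting.* Apply zero input for $\lfloor\vartheta\Omega(\Lambda)/\log L\rfloor$ steps. Set the next scale to $\delta'=e^{-\Lambda'}$, where
$$\Lambda'=\Lambda+(1-2\vartheta)\Omega(\Lambda). \tag{17}$$
Throughout the wait,
$$\|x\|\le C\delta e^{-(1-\vartheta)\Omega(\Lambda)}=Ce^{-\vartheta\Omega(\Lambda)}\delta'\le c_0\delta',$$
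so the next round can start.

*Stability and counting.* Let round $j$ start at time $T_j$, with scale $\delta_j=e^{-\Lambda_j}$. Its length satisfies
$$\frac{\vartheta\Omega(\Lambda_j)}{\log L}\le T_{j+1}-T_j\le\frac{\Omega(\Lambda_j)}2\le\Lambda_{j+1}-\Lambda_j. \tag{18}$$
Thus $\Lambda_j\ge\Lambda_1+T_j$. We have $\|z_t\|\le C\delta_j$ in the first $p+n$ steps of the round, and $\|z_t\|\le c_0\delta_{j+1}$ afterwards. It follows that $\|z_t\|\le Ce^{-t}\|x_0\|$.

Moreover, $\Omega(T_{j+1})\le\Omega(\Lambda_{j+1})\le(1+k)\Omega(\Lambda_j)$. Together with (18), this gives $\Psi(T_{j+1})-\Psi(T_j)\ge c$. Each round needs $p+1$ samples, which proves (5).

If these samples are sent in one message, each round needs one feedback time. For a Hölder class, (17) gives $\Lambda_j=\theta^{j-1}\Lambda_1$, where $\theta=1+(1-2\vartheta)(s-1)$. By (18), at most $C+\log T/\log\theta$ rounds start by time $T$. Taking $\vartheta$ sufficiently small proves (6). ∎

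### C. Proofs of Theorem 3 and Corollary 1

Lemma 4 gives $\|x_N\|^2\le C\sigma^N\|x_0\|^2$. For large $N$, this implies $\|x_N\|\le r_0$, so Proposition 1 or 2 applies from time $N$. Statements (i) and (iii) of Theorem 3 follow.

The first $N$ steps cost no more than the full time-triggered trajectory, which satisfies (7). The remaining cost is at most
$$C\|x_N\|^2\le C\sigma^N\|x_0\|_Q^2\le C\sigma^NV_\infty(x_0;f+\Delta).$$
This proves (ii).

The lower bounds in Corollary 1 are given by Theorem 1. Lemma 4 attains order $T$ on $\mathcal D_{\rm tv}$, and Theorem 3 with (4) attains order $T/\log T$ on $\mathcal D_{\rm Lip}$.

If $\Omega(t)/\log t$ is eventually bounded above, then $\Phi(T)$ has order $T/\log T$. In this case (4) suffices, since $\mathcal D_{k,\omega}\subset\mathcal D_{\rm Lip}$. If the ratio is eventually bounded away from zero, then $\Phi$ and $\Psi$ have the same order, and (5) suffices. The last two rows of the table follow from (3) with $\Omega(t)=t^\alpha+O(1)$ and $\Omega(t)=(s-1)t$. ∎
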